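# Oracle Contraction Rates in Spatial Item Response Theory: Removing the Cost of Unknown Abilities and Discriminations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the spatial two-parameter logistic model, $I$ respondents answer $J$ items whose difficulties lie on a $\nu$-smooth surface over $[0,1]^D$. Huang and Ghosh (2025) show that a Gaussian process posterior recovers this surface at a rate that includes the nuisance term $\{\log(IJ)/\min(I,J)\}^{1/2}$. We replace that term by $e^{-c\min(I,J)}$. What remains is, up to a logarithmic factor, $\min\{(IJ)^{-\nu/(2\nu+D)},I^{-1/2}\}$, the minimax rate when abilities and discriminations are known. For every nuisance prior, the new rate holds outside a set of nuisance values of negligible prior mass. It holds at all nuisance values once the prior is adjusted by at most $1/(IJ)$ in total variation. The adjustment uses neither the data nor $\nu$, and a counterexample shows that the usual hierarchical prior needs one. We also obtain the minimax rate without logarithmic factors when $\min(I,J)\ge C\log(IJ)$, and show that an exponential term is unavoidable. The main tool is an estimator of the difficulty vector whose error is sub-Gaussian at the oracle scale in every direction.

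**Keywords:** Item response theory · Gaussian processes · posterior contraction · incidental parameters · minimax estimation

## 1 Introduction

Spatial Item Response Theory (IRT) lets items at nearby locations share information about their difficulty. An item answered by $I$ respondents can be calibrated on its own to accuracy $I^{-1/2}$ at best, and pooling is meant to improve on this. Pooling averages away noise, however, and leaves in place any bias that the items have in common. Estimating one ability per respondent and one discrimination per item creates such a bias (Neyman & Scott, 1948). We determine how much accuracy these nuisance parameters actually cost.

### 1.1 Motivating Examples: Balanced & Unbalanced Assessments

Huang and Ghosh (2025) introduced SGP-IRT, which places a Gaussian process (GP) prior on the difficulty surface, and proved that its posterior contracts. Their rate is never faster than $\min(I,J)^{-1/2}$, however smooth the surface is. It therefore cannot show any benefit from pooling.

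The table compares their rate with ours for a twice differentiable surface in the plane, ignoring logarithms.

| Design | Huang and Ghosh (2025) | Theorem 4.1(a, b) |
|---|---|---|
| Balanced, $I=J$ | $I^{-1/2}$ | $I^{-2/3}$ |
| Short test, many examinees, $I=J^2$ | $J^{-1/2}$ | $J^{-1}$ |
| Few raters, many sites, $J=I^2$ | $I^{-1/2}$ | $I^{-1}$ |

### 1.2 Current Challenges

One group of results treats all parameters together. The full matrix of logits can be estimated at rate $\min(I,J)^{-1/2}$ and no faster (Y. Chen et al., 2020), so an argument that passes through this matrix cannot remove the nuisance term. Rowwise expansions give efficient inference for individual items (Huang & Gu, 2026), at the scale $I^{-1/2}$. Smoothing requires control of averages over many items at a much finer scale.

A second group corrects the bias. For nonlinear panels with comparable $I$ and $J$, the leading bias can be removed under additive effects (Fernández-Val & Weidner, 2016) and under interactive effects (M. Chen et al., 2021). Priors that remove the leading bias are known for one-way effects (Arellano & Bonhomme, 2009) and additive two-way effects (Yan et al., 2026). Bonhomme et al. (2024) construct corrections of any fixed order. Building on Dhaene and Weidner (2023), Beyhum et al. (2026) obtain exponentially small bias for average effects when the units are independent and each has its own effect.

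A correction of fixed order leaves a polynomial remainder, which dominates in sufficiently unbalanced designs. The exponential corrections concern effects on one side of the array, whereas IRT has unknown effects on both sides, multiplied together. Posterior contraction also calls for exponential tail bounds, which a bias expansion does not supply.

### 1.3 Our Contributions

First, we show that the SGP-IRT posterior attains the oracle rate up to a logarithmic factor and an exponentially small term (Theorem 4.1). The likelihood and the GP prior are unchanged. With any nuisance prior, the rate holds for all nuisance values outside a set of negligible prior mass. With a slightly adjusted nuisance prior, it holds uniformly. The theorem also contains that of Huang and Ghosh, without their condition on the relative growth of $I$ and $J$.

Second, we construct an estimator of the $J$ difficulties whose error behaves like independent noise of variance $O(1/I)$ (Theorem 4.3). It uses no smoothness, and it applies to arrays of every shape.

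Third, we prove lower bounds. The polynomial rate is optimal, and an exponential term is necessary (Theorem 4.4). For the hierarchical prior that Huang and Ghosh implement, the exceptional set is not empty (Proposition 4.5).

Section 2 reviews the model and the existing theorem. Section 3 defines the adjusted prior, Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Background

### 2.1 The Spatial Two-Parameter Model

Item $j$ has a known location $s_j\in[0,1]^D$. The responses are independent, with

$$Y_{ij}\sim\mathrm{Bernoulli}\{\sigma(\eta_{ij})\},\qquad \eta_{ij}=\alpha_j\theta_i-\beta_j,\qquad \beta_j=f(s_j),\tag{2.1}$$

where $\sigma$ is the logistic function. We call $\lambda=(\theta,\alpha)$ the nuisance parameter and write $p_{f,\lambda}$ for the likelihood. Throughout,

$$n=IJ,\qquad N=\min(I,J),\qquad \langle u,v\rangle_J=J^{-1}\sum_ju_jv_j .$$

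The associated norm is $\|\cdot\|_J$, and $\|\cdot\|_I$ is defined likewise. Inside $\|\cdot\|_J$, a function stands for its values at the sites.

The surface has a GP prior $\Pi_f$ and, independently, $\lambda$ has a prior $\pi$. We denote the posterior by $\Pi_\pi(\cdot\mid Y)$.

### 2.2 The Existing Contraction Theorem

Suppose that the true surface $f_0$ is $\nu$-smooth, the parameters are bounded, $\pi$ has a density that is not too small near the truth, and $N/\log n\to\infty$. Theorem 4.1 of Huang and Ghosh (2025) then gives contraction in $\|\cdot\|_J$ at the rate

$$\max\Big\{n^{-\nu/(2\nu+D)}(\log n)^{\kappa'},\ \sqrt{(I+J)\log n/n}\Big\}.\tag{2.2}$$

Their proof allows any $\kappa'$ larger than

$$\kappa=(D+1)\Big(\frac12+\frac{\nu}{2\nu+D}\Big).$$

The second term of (2.2), of order $\sqrt{\log n/N}$, is the one we remove.

## 3 Our Proposed Method: A Least Favorable Adjustment

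The adjustment moves prior mass $1/n$ to the nuisance values that make distant surfaces hardest to tell apart.

**Affinity between near and far surfaces.** For a surface $g$, a radius $r>0$, and a set $S$ of surfaces, let

$$\mathcal N_{g,r}=\{f:\|f-g\|_J\le r\},\qquad \mathcal F_{g,r}=\{f:\|f-g\|_J>3r\},$$

$$m_\pi(y,S)=\int_S\int p_{f,\lambda}(y)\,d\pi(\lambda)\,d\Pi_f(f).$$

The average Hellinger affinity at radius $r$ is

$$H_r(\pi)=\int\sum_{y\in\{0,1\}^{I\times J}}\sqrt{m_\pi(y,\mathcal N_{g,r})\,m_\pi(y,\mathcal F_{g,r})}\;d\Pi_f(g).$$

Since the likelihood is positive, whether $H_r(\pi)>0$ does not depend on $\pi$. Let $\mathcal R$ be the set of positive multiples of $1/n$ for which it is positive.

**The adjusted prior.** Given $\pi$, define

$$\pi^\star=\Big(1-\frac1n\Big)\pi+\frac1n\mu^\star,\qquad \mu^\star\in\arg\max_\mu\sum_{r\in\mathcal R}\log H_r\Big\{\Big(1-\frac1n\Big)\pi+\frac1n\mu\Big\},\tag{3.1}$$

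where $\mu$ ranges over probability measures on the nuisance space. Under the assumptions below, $\mathcal R$ is finite and the nuisance space is compact. The objective is concave and weakly continuous, so a maximizer exists. It involves no tuning constant and depends on neither $Y$ nor $\nu$. Under $\pi^\star$, abilities and discriminations may be dependent, but they remain independent of $f$.

**Relation to earlier constructions.** Maximizing Hellinger affinity to obtain uniformly valid tests goes back to Le Cam (1973); see also Goldenshluger et al. (2015). Müller and Norets (2016) choose a prior so that coverage, which always holds on prior average, holds at every parameter. Definition (3.1) applies these two ideas to contraction.

## 4 Theoretical Guarantees

### Assumptions

**(A1) Item geometry.** Every point of $[0,1]^D$ lies within $CJ^{-1/D}$ of a site, and distinct sites are at least $cJ^{-1/D}$ apart.

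**(A2) Smoothness.** The true surface lies in the Hölder ball $\mathcal C^\nu(B)$. That is, its derivatives up to order $\lfloor\nu\rfloor$ are bounded by $B$, and those of order $\lfloor\nu\rfloor$ are $(\nu-\lfloor\nu\rfloor)$-Hölder with constant $B$.

**(A3) Nuisance space.** For fixed $B_\theta>1$ and $0<\underline a<\overline a$, the true value $\lambda_0$ and the support of $\pi$ lie in

$$\Lambda=\Big\{(\theta,\alpha):\ \sum_i\theta_i=0,\ \ \|\theta\|_I=1,\ \ \max_i|\theta_i|\le B_\theta,\ \ \alpha\in[\underline a,\overline a]^J\Big\}.$$

**(A4) GP prior.** The prior $\Pi_f$ is the law of $f(s)=\sigma_fW(A_1s_1,\dots,A_Ds_D)$ conditioned on $\|f\|_\infty\le B_f$, where $B_f>B$. Here $W$ is a centered GP with covariance $e^{-|s-t|^2/2}$, and the $A_d^D$ have a fixed Gamma law. The amplitude $\sigma_f$ is either a positive constant, or has a sub-Gaussian tail and a density bounded below near one. All of these are independent.

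**(A5) Local nuisance mass, used only in Theorem 4.1(c).** With $d(\lambda,\lambda')^2=\|\theta-\theta'\|_I^2+\|\alpha-\alpha'\|_J^2$,

$$\pi\{\lambda:d(\lambda,\lambda_0)\le N^{-1/2}\}\ge\exp\{-C_\pi(I+J)\log N\}.$$

These conditions hold in the setting of Huang and Ghosh, whose proof obtains (A5) from their density bounds by a volume calculation. We do not assume $N/\log n\to\infty$.

All statements are for $N\ge N_0$. The constants $N_0,M,c,C,c_0,C_0,\dots$ are positive and depend only on the fixed quantities in the assumptions in force. In particular, they do not depend on $I$, $J$, $f_0$, $\lambda_0$ or $\pi$.

### Posterior contraction at the oracle rate

Define

$$\varepsilon^{\rm or}_{I,J}=\min\{n^{-\nu/(2\nu+D)},\,I^{-1/2}\},\qquad \varepsilon_{I,J}=\varepsilon^{\rm or}_{I,J}(\log n)^\kappa+e^{-c_0N},$$

with $c_0$ from Theorem 4.3. Let

$$\ell_n=(\log n)^{D+1},\qquad t_n=\min\{n(\ell_n/n)^{2\nu/(2\nu+D)},\,J\ell_n\}.$$

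Since $t_n\ge\ell_n$, the quantity $e^{-t_n}$ tends to zero faster than every power of $1/n$.

**Theorem 4.1 (Oracle contraction).** *Assume (A1)–(A4), and let $\pi$ be any prior on $\Lambda$.*

*(a) The adjusted prior satisfies*

$$\sup_{f_0\in\mathcal C^\nu(B)}\ \sup_{\lambda_0\in\Lambda}\ E_{f_0,\lambda_0}\,\Pi_{\pi^\star}\big(\|f-f_0\|_J>M\varepsilon_{I,J}\mid Y\big)\le e^{-t_n}.$$

*(b) There is a set $\Lambda_\pi\subset\Lambda$ with $\pi(\Lambda_\pi)\ge1-e^{-t_n}$ such that the unadjusted prior satisfies*

$$\sup_{f_0\in\mathcal C^\nu(B)}\ \sup_{\lambda_0\in\Lambda_\pi}\ E_{f_0,\lambda_0}\,\Pi_{\pi}\big(\|f-f_0\|_J>M\varepsilon_{I,J}\mid Y\big)\le e^{-t_n}.$$

*(c) At every $\lambda_0$ satisfying (A5), the bound in (b) holds with $\varepsilon_{I,J}$ replaced by $(\ell_n/n)^{\nu/(2\nu+D)}+\sqrt{\log N/N}$.*

Once $N\ge(2c_0)^{-1}\log n$, we have $e^{-c_0N}\le n^{-1/2}\le\varepsilon^{\rm or}_{I,J}$. Under the growth condition of Huang and Ghosh, parts (a) and (b) therefore have no nuisance term at all. Part (c) implies their theorem, with smaller logarithmic factors.

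**Remark 4.2.** Part (b) covers random abilities and discriminations. If $\lambda_0\sim Q$, data processing for the Kullback–Leibler divergence gives

$$Q(\Lambda_\pi^c)\le\{\mathrm{KL}(Q\|\pi)+\log2\}/t_n .$$

The unadjusted posterior thus contracts at rate $\varepsilon_{I,J}$ whenever $\mathrm{KL}(Q\|\pi)=o(t_n)$.

Consider the prior that Huang and Ghosh implement, truncated to $\Lambda$ as follows. The vector $\theta$ is a standardized Gaussian vector conditioned on $\max_i|\theta_i|\le B_\theta$. Independently, $\sigma_a$ is half-normal, and given $\sigma_a$ the $\log\alpha_j$ are independent $\mathcal N(0,\sigma_a^2)$ variables truncated to $[\log\underline a,\log\overline a]$. We call this the *working prior*.

Let $Q$ be the same law with $\sigma_a$ fixed at any positive value. Apart from truncation, this is how their simulations generate $\lambda_0$. Restricting $\sigma_a$ to an interval of length $J^{-1/2}$ around that value shows that $\mathrm{KL}(Q\|\pi)=O(\log J)=o(t_n)$, so no adjustment is needed in this case.

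The theorem rests on the following result, which does not involve the item locations.

**Theorem 4.3 (Sub-Gaussian calibration).** *There is an estimator $\hat\beta=\hat\beta(Y)$ such that, for all $\lambda\in\Lambda$, $\beta\in[-B_f,B_f]^J$ and $u\in\mathbb R^J$,*

$$E_{\beta,\lambda}\exp\{n\langle u,\hat\beta-\beta\rangle_J\}\le\exp\{C_0n\|u\|_J^2+ne^{-2c_0N}\}.$$

As in Huang and Ghosh, the proof starts from the fact that $-\beta_j$ is the mean of column $j$ of $\eta$. Each logit is an analytic function of five others, and there are of order $N$ disjoint ways to choose those five. We expand a logit around a pilot estimate and repeatedly rewrite each factor in terms of unused cells. The resulting products can be estimated without bias, and the expansion can be continued to a degree proportional to $N$.

Estimating Taylor terms by products of independent estimates is classical (Nemirovski, 2000; Robins et al., 2008). What is needed here is a way to create independent factors when each cell is observed once, while keeping the total influence of the responses bounded.

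### Optimality

**Theorem 4.4 (Minimax rate).** *Under (A1)–(A3),*

$$c\big(\varepsilon^{\rm or}_{I,J}+e^{-CJ}\big)\le\inf_{\hat f}\ \sup_{f_0\in\mathcal C^\nu(B),\,\lambda_0\in\Lambda}\big(E_{f_0,\lambda_0}\|\hat f-f_0\|_J^2\big)^{1/2}\le C\big(\varepsilon^{\rm or}_{I,J}+e^{-c_0N}\big).$$

*The lower bound $c\,\varepsilon^{\rm or}_{I,J}$ holds even if $\lambda_0$ is known.*

The minimax rate is therefore exactly $\varepsilon^{\rm or}_{I,J}$ when $N\ge(2c_0)^{-1}\log n$. When $J\le I$, the exponential term is sharp up to the constant in its exponent. In particular, no procedure attains the oracle rate if $J=o(\log I)$.

The next result shows that part (a) of Theorem 4.1 fails for the working prior itself.

**Proposition 4.5 (The exceptional set).** *Assume (A1) and (A4) with $B\ge3$. Let $[\underline a,\overline a]=[1/2,2]$, let $\pi$ be the working prior, and let $J=I^2$ with $I$ even. For $f_0\equiv3$ there are values $\lambda_0\in\Lambda$ such that, as $I\to\infty$,*

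$$E_{f_0,\lambda_0}\,\Pi_\pi\big(\|f-f_0\|_J\le N^{-1/2}/250\mid Y\big)\to0 .$$

A constant surface is $\nu$-smooth for every $\nu$. At these same parameters, the adjusted posterior therefore contracts at rate $N^{-3/2+\delta}$ for every $\delta>0$.

## 5 Discussion

### 5.1 Implications for Psychometric Practice

With logarithmically many respondents and items, unknown abilities and discriminations change the attainable accuracy for the difficulty surface by only a constant factor. Whether a given posterior achieves that accuracy depends on its nuisance prior. In Proposition 4.5, the prior shrinks all discriminations in the same direction, and the fitted surface shifts to compensate. Smoothing cannot undo a shift that all items share.

### 5.2 Limitations and Future Directions

The program (3.1) is concave but sums over $2^n$ response patterns, so it is not a practical algorithm. The estimator of Theorem 4.3 is also a theoretical construction. We do not know whether a prior with a simple closed form satisfies Theorem 4.1(a).

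The posterior rate retains a logarithmic factor, and Theorem 4.4 leaves a gap when $I$ is below a multiple of $\log J$. Like the theorem it improves, our result concerns bounded parameters, known locations, and binary responses without covariates or a nugget.

## Appendix A: Proofs

### Notation and standard bounds

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors and arrays. Put $\xi=Y-\sigma(\eta)$ and $\chi=ne^{-2c_0N}$. Unnumbered constants may change from line to line.

On any set of rows and columns, $\mathcal M$ denotes the arrays $(\alpha_j\theta_i-\beta_j)$ with $|\theta_i|\le B_\theta$, $\alpha_j\in[\underline a,\overline a]$ and $|\beta_j|\le B_f$. No centering or scaling is imposed. These arrays have rank at most two and entries bounded by $L=\overline aB_\theta+B_f$.

We use three standard facts.

**(F1)** Let $K(\eta,\eta')$ be the Kullback–Leibler divergence between Bernoulli arrays with logits $\eta$ and $\eta'$. Then $\log(p_{\eta'}/p_\eta)=\langle\xi,\eta'-\eta\rangle-K(\eta,\eta')$. For logits in a fixed bounded range,

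$$c|\eta-\eta'|^2\le K(\eta,\eta')\le|\eta-\eta'|^2/8,\qquad \sum_yp_\eta(y)^2/p_{\eta'}(y)\le e^{C|\eta-\eta'|^2}.$$

**(F2)** If changing $Y_e$ changes a statistic $F$ by at most $c_e$, then $Ee^{F-EF}\le\exp(\sum_ec_e^2/8)$. This is the bounded differences inequality.

**(F3)** If $Z\in\mathbb R^s$ satisfies $Ee^{\langle u,Z\rangle}\le e^{v|u|^2/2+a}$ for all $u$, then $P(|Z|>x)\le5^se^{a-x^2/(8v)}$. This follows from a $1/2$-net of the sphere. A similar net argument gives $P(\|\xi\|_{\rm op}>C\sqrt k+x)\le e^{-cx^2}$ for an array with at most $k$ rows and $k$ columns.

**Lemma A.1 (Constrained likelihood).** *Let $\tilde\eta$ maximize the likelihood over a compact set $\mathcal K$. Suppose that $\eta$ and all members of $\mathcal K$ have entries in a fixed bounded range. For every value of $Y$:*

*(i) if $\eta\in\mathcal K=\mathcal M$, then $|\tilde\eta-\eta|\le C\|\xi\|_{\rm op}$;*

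*(ii) if $\mathcal K$ lies in a subspace with orthogonal projection $\mathsf P$, then $|\tilde\eta-\eta|\le C\{|\mathsf P\xi|+\operatorname{dist}(\eta,\mathcal K)\}$.*

*Proof.* For any $\eta'\in\mathcal K$, (F1) gives

$$c|\tilde\eta-\eta|^2\le\langle\xi,\tilde\eta-\eta'\rangle+|\eta'-\eta|^2/8 .$$

In (i), take $\eta'=\eta$. The difference has rank at most four, so the inner product is at most $2\|\xi\|_{\rm op}|\tilde\eta-\eta|$. In (ii), take $\eta'$ nearest to $\eta$ and bound the inner product by $|\mathsf P\xi|(|\tilde\eta-\eta|+|\eta'-\eta|)$. ∎

### A nearly unbiased estimator of one logit

Every $\eta\in\mathcal M$ satisfies

$$\eta_{ij}=\eta_{i^-j}+(\eta_{i^+j}-\eta_{i^-j})\,\frac{\eta_{ij'}-\eta_{i^-j'}}{\eta_{i^+j'}-\eta_{i^-j'}}\tag{A.1}$$

whenever the denominator is nonzero, because the fraction equals $(\theta_i-\theta_{i^-})/(\theta_{i^+}-\theta_{i^-})$.

The *template* of size $m$ has rows $0,1^+,1^-,\dots,m^+,m^-$ and columns $0,1,\dots,m$. Rows $r^\pm$ and column $r$ have *label* $r$, and row $0$ has label $0$. A cell carries the labels of its row and its column. Put $\gamma=\underline a/(2B_\theta)$. An array $\eta^*\in\mathcal M$ on the template is *separated* if $\eta^*_{r^+r}-\eta^*_{r^-r}\ge\gamma$ for $1\le r\le m$.

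**Lemma A.2 (Local debiasing).** *There is a constant $\epsilon>0$ such that the following holds for all large $m$. There are numbers $\iota_e\ge0$, indexed by the cells of the template, with $\sum_e\iota_e\le C$. For each separated $\eta^*$, there is a statistic $T_{\eta^*}$ of the responses on the template such that:*

*(i) changing $Y_e$ changes $T_{\eta^*}$ by at most $\iota_e$;*

*(ii) $|E_\eta T_{\eta^*}-\eta_{00}|\le e^{-cm}$ for every $\eta\in\mathcal M$ with $\|\eta-\eta^*\|_\infty\le\epsilon$.*

*The numbers $\iota_e$ do not depend on $\eta^*$.*

*Proof.* Put $x=Y-\sigma(\eta^*)$ and $z=Ex=\sigma(\eta)-\sigma(\eta^*)$. Then $\|x\|_\infty\le1$ and $\|z\|_\infty\le\epsilon$.

*Step 1: a substitution rule.* Let $e=(i,j)$ be a cell, and let $r\ge1$ be a label that $e$ does not carry. By (A.1), $\sigma(\eta_e)$ is a fixed function of the success probabilities at the five distinct cells

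$$(i,r),\quad(r^+,j),\quad(r^-,j),\quad(r^+,r),\quad(r^-,r).\tag{A.2}$$

Each of these carries the label $r$, and otherwise only labels of $e$.

This function is real analytic near the compact set on which the five logits lie in $[-L,L]$ and the denominator in (A.1) is at least $\gamma$. Cauchy's estimates give a constant $\Gamma\ge5$ with two properties. At every point of that set, each Taylor coefficient of degree $s\ge1$ is at most $(\Gamma/5)^s$ in absolute value. Moreover, the Taylor series represents the function within sup-distance $1/\Gamma$. We take $\Gamma$ so large that the same holds for the logit function on $[\sigma(-L),\sigma(L)]$. Set

$$\rho=\frac1{2\Gamma^2},\qquad \Gamma_1=(\Gamma+1)^6,\qquad \omega=\frac{\rho}{4\Gamma_1},\qquad \epsilon=\min\Big\{\frac{\omega}{2\Gamma},\frac\gamma4\Big\}.$$

Both $\eta$ and $\eta^*$ satisfy (A.1), so

$$z_e=\mathsf l_{e,r}(z)+\mathsf h_{e,r}(z).\tag{A.3}$$

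Here $\mathsf l_{e,r}$ is linear, $\mathsf h_{e,r}$ is a power series with terms of degree at least two, and both involve only the cells (A.2). For a set $G$ of such labels, let $\mathsf l_{e,G}$ and $\mathsf h_{e,G}$ be the averages over $r\in G$. They also satisfy (A.3).

*Step 2: weights.* A *list* is a countable sum of terms $c_\tau z_{e_1}\cdots z_{e_s}$, each supplied with a bound $\bar c_\tau\ge|c_\tau|$. Like terms are not collected, and bounds multiply when terms are multiplied. The coefficients $c_\tau$ may depend on $\eta^*$, but the cells and the bounds may not. A term of degree $s$ has *weight* $\bar c_\tau\rho^s$, and the weight of a list is the sum over its terms. Lists of finite weight converge absolutely, since $\epsilon\le\rho$.

There are at most $5^s$ monomials of degree $s$ in five variables. Hence $\mathsf l_{e,G}$ has weight $\Gamma\rho$, and $\mathsf h_{e,G}$ has weight at most $\sum_{s\ge2}(\Gamma\rho)^s\le\rho$. The Taylor series of the logit gives $\eta_{00}=\eta^*_{00}+g_1(z)$, where $g_1$ is a list of weight at most one whose terms have degree at least one.

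*Step 3: doubling the degree.* Let $k\le m/7$, and let $g_k$ be a list whose terms have degree at least $k$. Put $d=\lfloor m/(7k)\rfloor\ge m/(14k)$. We rewrite $g_k(z)$ as $F_k(z)+g_{2k}(z)$.

Terms of degree at least $2k$ go to $g_{2k}$ unchanged. Any other term involves fewer than $4k$ labels. For that term, fix $3k$ disjoint sets $G_1,\dots,G_{3k}$, each consisting of $d$ nonzero labels that the term does not involve. This is possible because $3kd+4k\le m$.

Now perform rounds $l=1,\dots,3k$. In round $l$, take each descendant of the term that still has a factor $z_e$, and replace its first such factor by $\mathsf l_{e,G_l}(z)+\mathsf h_{e,G_l}(z)$. Expand $\mathsf h_{e,G_l}$ into monomials. Keep $\mathsf l_{e,G_l}(z)$ as a *frozen* factor, of degree one and weight $\Gamma\rho$, which later rounds leave alone.

Before round $l$, no cell of a descendant carries a label from $G_l$, so the substitution is allowed. Every cell introduced in round $l$ does carry such a label. It follows that **the frozen factors of any one descendant involve disjoint sets of cells**. Each frozen factor involves $5d$ cells, with coefficients bounded by $\Gamma/(5d)$.

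After the last round, let $F_k$ be the sum of the descendants whose factors are all frozen. Degrees never decrease, so each has at least $k$ factors.

Every other descendant underwent a substitution in all $3k$ rounds. If $s$ of these produced frozen factors, each of the other $3k-s$ raised the degree. Its degree is therefore at least $\max\{s,4k-s\}\ge2k$. We expand its frozen factors and add it to $g_{2k}$.

Each round multiplies the total weight by at most $\Gamma+1$. Apply the construction successively for $k=1,2,4,\dots$. Since $1+2+\dots+k<2k$, the combined weight of $F_k$ and $g_{2k}$ is at most $\Gamma_1^k$.

Stop at the largest power of two $k_*\le c_1m$, where $c_1\le1/7$ is chosen in Step 5. Then

$$\eta_{00}=\eta_{00}^*+\sum_{k\le k_*}F_k(z)+g_{2k_*}(z),\qquad |g_{2k_*}(z)|\le\Gamma_1^{k_*}(\epsilon/\rho)^{2k_*}\le2^{-k_*}.\tag{A.4}$$

Let $\tau$ run over the terms of all the $F_k$, and let $s_\tau$ be the number of factors of $\tau$. Then

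$$\sum_\tau\bar c_\tau(2\omega)^{s_\tau}\le\sum_k\Gamma_1^k(2\omega/\rho)^k=\sum_k2^{-k}\le1.\tag{A.5}$$

*Step 4: the statistic.* For $v\in\mathbb R^s$, project $v$ onto the Euclidean ball of radius $\omega\sqrt s$, and let $\Psi_s(v)$ be the product of the coordinates of the projection. On this ball, the arithmetic–geometric mean inequality bounds any product of $s-1$ coordinates by $2\omega^{s-1}$. Thus $\Psi_s$ is Lipschitz with constant $2\sqrt s\,\omega^{s-1}$.

For a term $c_\tau\mathsf l_1(z)\cdots\mathsf l_s(z)$ of $F_k$, put $X_\tau=(\mathsf l_1(x),\dots,\mathsf l_s(x))$. Define

$$T_{\eta^*}=\eta^*_{00}+\sum_\tau c_\tau\Psi_{s_\tau}(X_\tau).$$

The vector $X_\tau$ depends on $5ds_\tau$ cells, which are the same for every $\eta^*$. Changing one of those responses moves $X_\tau$ by at most $\Gamma/(5d)$. Let $\iota_e$ be the sum of $\bar c_\tau\cdot2\sqrt{s_\tau}\,\omega^{s_\tau-1}\cdot\Gamma/(5d)$ over the terms that involve $e$. Then (i) holds. By $s^{3/2}\le2^s$ and (A.5),

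$$\sum_e\iota_e\le2\Gamma\sum_\tau\bar c_\tau s_\tau^{3/2}\omega^{s_\tau-1}\le2\Gamma/\omega .$$

*Step 5: the bias.* Fix a term $\tau$ of $F_k$ with $s$ factors. The coordinates of $X_\tau$ are independent, so their product has expectation $\mathsf l_1(z)\cdots\mathsf l_s(z)$. This product differs from $\Psi_s(X_\tau)$ only if $|X_\tau|>\omega\sqrt s$, and then by at most $2\Gamma^s$.

We have $|EX_\tau|\le\Gamma\epsilon\sqrt s\le\omega\sqrt s/2$. By (F2), the vector $X_\tau-EX_\tau$ satisfies (F3) with $v=\Gamma^2/d$ and $a=0$. Hence

$$P(|X_\tau|>\omega\sqrt s)\le5^se^{-c_2sd},\qquad c_2=\omega^2/(32\Gamma^2).$$

Since $d\ge1/(14c_1)$, we can choose $c_1$ so small that $5\Gamma e^{-c_2d/2}\le2\omega$. Also $sd\ge kd\ge m/14$. The term therefore contributes a bias of at most $2\bar c_\tau(2\omega)^se^{-c_2m/28}$.

By (A.4) and (A.5), the total bias is at most $2e^{-c_2m/28}+2^{-c_1m/2}$. This proves (ii). ∎

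### The pilot estimate

Call row $i$ *high* if $\theta_i\ge1/(4B_\theta)$ and *low* if $\theta_i\le-1/(4B_\theta)$. In every column, the logit of a high row exceeds that of a low row by at least $\gamma$.

On $\Lambda$, the positive and negative parts of $\theta$ have equal averages. Each average is at least $1/(2B_\theta)$, because $1=\|\theta\|_I^2\le B_\theta I^{-1}\sum_i|\theta_i|$. Consequently, at least a fraction $b=1/(4B_\theta^2)$ of the rows are high, and at least that fraction are low.

Put $m=\lfloor bN/6\rfloor-1$. A set of rows is *balanced* if it contains more than $m$ high rows and more than $m$ low rows. A *tile* is an array $(U\cup U')\times(V\cup V')$, where $U,U'$ are disjoint sets of rows, $V,V'$ are disjoint sets of columns, and all four sizes lie in $[N/3,N]$.

**Lemma A.3 (Pilot).** *On a tile, there is an estimate $(\theta^*,\alpha^*,\beta^*)$, with array $\eta^*\in\mathcal M$, that uses only responses outside $U\times V$. The set $U$ is always balanced for $\theta^*$. If $U$ and $U'$ are balanced for the true $\theta$, then*

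$$P\Big(\max_{U\times V}|\eta^*_{ij}-\eta_{ij}|>\epsilon\Big)\le e^{-cN}.$$

*Proof.* On $U'\times V'$, let $\tilde\eta$ maximize the likelihood over $\mathcal M$. For each $i\in U$, extend $\tilde\eta$ to $\{i\}\times V'$ by maximizing the likelihood of those cells over the row space of the first fit. For each $j\in V$, extend it to $U'\times\{j\}$ in the same way, using the span of the first fit's columns and the constant vector. In both extensions, restrict the entries to $[-L',L']$ for a large constant $L'$.

Let $\Delta(\eta',\eta'')$ be the largest root mean square difference over the sets $U'\times V'$, $\{i\}\times V'$ and $U'\times\{j\}$, with $i\in U$ and $j\in V$. Choose the pilot to minimize $\Delta(\eta^*,\tilde\eta)$ over the compact set of parameters for which $U$ is balanced.

Suppose now that $U$ and $U'$ are balanced for the truth. By Lemma A.1(i) and (F3), the first fit has squared error at most $CN$ with probability at least $1-e^{-N}$. On this event, it has Euclidean error at most $C$ in some high row $i^+\in U'$, some low row $i^-\in U'$, and some column $j'\in V'$.

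Every true row is a linear combination of rows $i^+$ and $i^-$, with bounded coefficients. Every true column is a linear combination of column $j'$ and the constant vector, also with bounded coefficients. For $L'$ large, each true row or column is therefore within Euclidean distance $C$ of the set used to fit it.

Those sets lie in subspaces of dimension at most three, which are independent of the responses being fitted. Lemma A.1(ii), (F3), and a union bound over at most $2N$ fits show that, for any fixed $\delta>0$, we have $\Delta(\eta,\tilde\eta)\le\delta$ with probability at least $1-e^{-cN}$. In that case $\Delta(\eta,\eta^*)\le2\delta$.

Fix $(i,j)\in U\times V$. Draw a high row of $U'$, a low row of $U'$, and a column of $V'$, uniformly and independently. On the five cells on the right of (A.1), the expected squared distance between $\eta$ and $\eta^*$ is at most $C\delta^2$. For some choice, all five differences are therefore at most $C\delta$. For small $\delta$, both denominators in (A.1) are then at least $\gamma/2$, so $|\eta^*_{ij}-\eta_{ij}|\le C\delta\le\epsilon$. ∎

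### From one logit to all items

**Lemma A.4 (One tile).** *Let $S$ be the vector of column sums of $\eta\in\mathcal M$ over a tile. There is an estimator $\hat S$, using only the responses in the tile, such that for all $u$,*

$$\log Ee^{\langle u,\hat S-S\rangle}\le CN(|u|+|u|^2).\tag{A.6}$$

*If $U$ and $U'$ are balanced, then also*

$$\log Ee^{\langle u,\hat S-S\rangle}\le CN|u|^2+e^{-cN}.\tag{A.7}$$

*Proof.* By Hölder's inequality, it suffices to treat each of the four quadrants separately. So let $S$ denote the column sums over $U\times V$, and condition on the pilot of Lemma A.3.

For $(i,j)\in U\times V$, consider all injective embeddings of the template into $U\times V$ of the following kind. Row $0$ goes to $i$ and column $0$ goes to $j$. The rows $r^+$ go to rows that are high for $\theta^*$, and the rows $r^-$ go to rows that are low for $\theta^*$. Such embeddings exist, and under each of them $\eta^*$ is separated. Let $\hat\eta_{ij}$ be the average of $T_{\eta^*}$ over these embeddings, and put $S^\circ_j=\sum_{i\in U}\hat\eta_{ij}$.

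Let $w_{kk'}$ equal $1$ if $k=k'$ and $1/m$ otherwise. A uniformly chosen embedding sends a given template cell to $(i',j')$ with probability at most $w_{ii'}w_{jj'}$. The numbers $\iota_e$ are the same for all embeddings, so changing $Y_{i'j'}$ changes $\hat\eta_{ij}$ by at most $Cw_{ii'}w_{jj'}$. It thus changes $\langle u,S^\circ\rangle$ by at most

$$C(1+N/m)\big(|u_{j'}|+\sqrt N|u|/m\big).$$

The squares of these bounds sum to at most $CN|u|^2$.

Let $\mathcal E$ be the event that the pilot is within $\epsilon$ of $\eta$ on $U\times V$. On $\mathcal E$, Lemma A.2(ii) bounds the norm of the conditional bias of $S^\circ$ by $N^{3/2}e^{-cm}$. By (F2),

$$E\big[e^{\langle u,S^\circ-S\rangle}\mid\text{pilot}\big]\le\exp(CN|u|^2+e^{-cN})\quad\text{on }\mathcal E.\tag{A.8}$$

To guard against a poor pilot, let $\bar S$ be the column sums of the likelihood maximizer over $\mathcal M$ on $U\times V$. Lemma A.1(i) gives $|\bar S-S|\le C\sqrt N\|\xi\|_{\rm op}$. For a large constant $C_1$, set $\hat S=S^\circ$ if $|S^\circ-\bar S|\le2C_1N$, and set $\hat S=\bar S$ otherwise. Then

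$$|\hat S-S|\le2C_1N+C\sqrt N\|\xi\|_{\rm op}.$$

Integrating the tail bound in (F3) gives $Ee^{t\|\xi\|_{\rm op}}\le e^{Ct\sqrt N+Ct^2}$ for $t\ge0$. This proves (A.6).

Now let $U$ and $U'$ be balanced. By Lemma A.3, (A.8) and (F3), outside an event of probability $e^{-c_3N}$, the event $\mathcal E$ holds and both $S^\circ$ and $\bar S$ are within $C_1N$ of $S$. In that case $\hat S=S^\circ$, and (A.8) bounds the contribution to $Ee^{\langle u,\hat S-S\rangle}$. By Cauchy–Schwarz and (A.6), the exceptional event contributes at most

$$\exp\{-c_3N/2+CN(|u|+|u|^2)\}\le\exp\{-c_3N/4+C'N|u|^2\}.$$

Adding the two contributions proves (A.7). ∎

*Proof of Theorem 4.3.* Divide the columns into $2\lfloor J/N\rfloor$ groups of nearly equal size, and pair the groups to form strips. Within each strip, divide the rows uniformly at random into $2q$ paired groups of nearly equal size, where $q=\lfloor I/N\rfloor$. Use independent divisions in different strips. All group sizes lie in $[N/3,N]$, so each strip consists of $q$ tiles.

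Fix a strip. Let $\hat S$ be the sum of its $q$ tile estimators. The corresponding true column sums are $S_j=-I\beta_j$, because $\sum_i\theta_i=0$.

Let $X_+$ count the row groups with at most $m$ high rows, and let $X_-$ count those with at most $m$ low rows. Put $\zeta=b^2/24$, and use $CN|u|\le\zeta N+C'N|u|^2$ in (A.6). Given the division, the tiles are independent, so

$$E\big[e^{\langle u,\hat S-S\rangle}\mid\text{division}\big]\le\exp\{CI|u|^2+qe^{-cN}+\zeta N(X_++X_-)\}.$$

If each of $s$ specified groups has at most $m$ high rows, then their union has at most a fraction $b/2$ of high rows. This union is a uniform sample of at least $sN/3$ rows. By Hoeffding's (1963) inequality for sampling without replacement, the probability is at most $e^{-b^2sN/6}$. Summing over sets of groups,

$$Ee^{2\zeta NX_+}\le\big(1+e^{2\zeta N-b^2N/6}\big)^{2q}\le\exp\big(2qe^{-b^2N/12}\big).$$

The same bound holds for $X_-$. Cauchy–Schwarz now gives $\log Ee^{\langle u,\hat S-S\rangle}\le CI|u|^2+Cqe^{-cN}$.

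The strips are independent, and there are at most $n/N^2$ tiles in all. Since $I|u|^2=n\|u\|_J^2$, the estimator $-\hat S/I$ satisfies the stated bound. Let $\hat\beta$ be its average over the random divisions. Jensen's inequality preserves the bound. ∎

**Lemma A.5 (Projection).** *Let $\mathcal G\subset\mathbb R^J$ be finite, and let $\hat g$ be a point of $\mathcal G$ nearest to $\hat\beta$. For $t>0$, each of the following holds with probability at least $1-e^{-t}$:*

$$n\|\hat\beta-\beta\|_J^2\le C(J+t+\chi),\qquad n\|\hat g-\beta\|_J^2\le C\Big\{n\min_{g\in\mathcal G}\|g-\beta\|_J^2+\log|\mathcal G|+t+\chi\Big\}.$$

*Proof.* The first bound follows from Theorem 4.3 and (F3). For the second, let $g_0\in\mathcal G$ be nearest to $\beta$. Apply Theorem 4.3 with $u=(g-g_0)/(8C_0)$, followed by Markov's inequality and a union bound. With probability at least $1-e^{-t}$, all $g\in\mathcal G$ satisfy

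$$n\langle g-g_0,\hat\beta-\beta\rangle_J\le n\|g-g_0\|_J^2/8+8C_0(\log|\mathcal G|+t+\chi).$$

The definition of $\hat g$ gives $\|\hat g-\beta\|_J^2\le\|g_0-\beta\|_J^2+2\langle\hat g-g_0,\hat\beta-\beta\rangle_J$. Combine these inequalities with $\|\hat g-g_0\|_J^2\le2\|\hat g-\beta\|_J^2+2\|g_0-\beta\|_J^2$. ∎

### GP prior mass and nets

Let $W^a(s)=W(as)$ on $[0,1]^D$. Denote its reproducing kernel Hilbert space by $\mathbb H^a$, with unit ball $\mathbb H_1^a$, and put $\phi_a(\delta)=-\log P(\|W^a\|_\infty\le\delta)$. Let $\Phi$ be the standard normal distribution function. We use the following published results.

- **(G1)** For $f_0\in\mathcal C^\nu(B)$ and large $a$, some $h\in\mathbb H^a$ satisfies $\|h-f_0\|_\infty\le Ca^{-\nu}$ and $\|h\|_{\mathbb H^a}^2\le Ca^D$ (van der Vaart & van Zanten, 2009, Lemma 4.3). The constants in their proof depend on $f_0$ only through its Hölder norm.
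- **(G2)** For $a\ge1$ and small $\delta$, $\phi_a(\delta)\le Ca^D\{\log(a/\delta)\}^{D+1}$ (ibid., Lemma 4.6).
- **(G3)** A centered continuous GP $Z$ with Hilbert space $\mathbb H$ satisfies $P(\|Z-h\|_\infty\le\delta)\ge e^{-\|h\|_{\mathbb H}^2/2}p_\delta$, where $p_\delta=P(\|Z\|_\infty\le\delta)$. It lies within sup-distance $\delta$ of $R\,\mathbb H_1$ with probability at least $\Phi\{\Phi^{-1}(p_\delta)+R\}$. These are the Cameron–Martin and Borell inequalities (van der Vaart & van Zanten, 2008).

**Lemma A.6 (GP bounds).** *Under (A1), (A2) and (A4):*

*(i) $\Pi_f(\|f-f_0\|_J^2\le t_n/n)\ge e^{-Ct_n}$;*

*(ii) for $1\le t\le J$, there is a finite $\mathcal G\subset\mathbb R^J$ with $\log|\mathcal G|\le Ct\ell_n$ and $\Pi_f(\min_{g\in\mathcal G}\|f-g\|_J>n^{-1/2})\le e^{-t}$.*

*Proof.* Let $P$ be the law of $f$ before conditioning. The probability $p_f=P(\|f\|_\infty\le B_f)$ is a positive constant.

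(i) Let $1\le a\le n^C$ and $\|h\|_{\mathbb H^a}^2\le Ca^D$. With probability at least $e^{-Ca^D}$, all $A_d$ lie in $[a,2a]$ and $\sigma_f$ lies in a fixed compact subset of $(0,\infty)$. Given such values, the spectral density of $f$ is at least a constant times that of $W^a$. Hence $h$ has squared norm at most $Ca^D$ in the Hilbert space of $f$. Also $\|f\|_\infty\le C\|W^{2a}\|_\infty$. By (G2) and (G3),

$$P(\|f-h\|_\infty\le1/n)\ge e^{-Ca^D\ell_n}.\tag{A.9}$$

We apply this with two choices of $h$, one for each term in the definition of $t_n$.

For the first, take $a=C(n/\ell_n)^{1/(2\nu+D)}$ and $h$ from (G1). The ball in (A.9) then lies within sup-distance $(\ell_n/n)^{\nu/(2\nu+D)}$ of $f_0$.

For the second, take $a=C'J^{1/D}$ and put $k_a(s,s')=e^{-a^2|s-s'|^2/2}$. Fix $\zeta\in(0,1)$ with $B(1+\zeta)/(1-\zeta)<B_f$. The separation in (A1) gives $\sup_s\sum_jk_a(s,s_j)\le1+\zeta$ when $C'$ is large. The kernel matrix is then diagonally dominant, so some $h=\sum_jc_jk_a(\cdot,s_j)$ with $\max_j|c_j|\le B/(1-\zeta)$ interpolates $f_0$ at the sites. It satisfies

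$$\|h\|_\infty\le B(1+\zeta)/(1-\zeta),\qquad \|h\|_{\mathbb H^a}^2=\sum_jc_jf_0(s_j)\le CJ .$$

In both cases, the ball in (A.9) lies inside $\{\|f\|_\infty\le B_f\}$ for large $n$. Conditioning can only increase its probability, which proves (i).

(ii) Take $a=(C't)^{1/D}$ with $C'$ large. Outside an event of probability $p_fe^{-t}/2$, we have $\max_dA_d\le a$ and $\sigma_f^2\le C't$.

Put $\delta=n^{-2}$ and $R^2=C''t\ell_n$, with $C''$ large. By (G2) and (G3), $W^a$ lies within $\delta$ of $R\,\mathbb H_1^a$ outside another event of probability $p_fe^{-t}/2$.

Points of $R\,\mathbb H_1^a$ that are more than $2\delta$ apart are the centers of disjoint $\delta$-balls, each of probability at least $e^{-R^2/2-\phi_a(\delta)}$. So $R\,\mathbb H_1^a$ contains a $2\delta$-net of itself with log-cardinality at most $Ct\ell_n$. Its members are bounded by $R$ and are Lipschitz with constant $Ra$.

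Now $f(s)=\sigma_fW^a(A_1s_1/a,\dots,A_Ds_D/a)$. Replace $W^a$ by a nearest member of the net, and round $\sigma_f$ and the $A_d$ down to multiples of $n^{-3}$. Outside the two exceptional events, this changes $f$ by at most $n^{-1/2}$. The rounding adds $C\log n$ to the log-cardinality. Dividing the exceptional probability by $p_f$ proves (ii). ∎

### Posterior contraction

For $t\ge1$ and a large constant $C_2\ge4$, let

$$r_t^2=C_2\{t+\min(J,t\ell_n)+\chi\}/n .$$

**Lemma A.7 (Affinity).** *For every prior $\pi$ on $\Lambda$ and every $r\ge r_t$, we have $H_r(\pi)\le e^{-t}$.*

*Proof.* There is an estimator $\hat f$ for which $\|\hat f-f\|_J>r$ has probability at most $2e^{-5t}\le e^{-2t}/4$ under the joint law of $(f,\lambda,Y)$. If $J\le5t\ell_n$, take $\hat f=\hat\beta$. Otherwise, project $\hat\beta$ onto the set from Lemma A.6(ii) at level $5t$. In both cases the claim follows from Lemma A.5.

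Fix $g$, and let $\mathcal Y=\{y:\|\hat f(y)-g\|_J\le2r\}$. The estimator errs by more than $r$ if $y\in\mathcal Y$ and $f\in\mathcal F_{g,r}$. It also does so if $y\notin\mathcal Y$ and $f\in\mathcal N_{g,r}$. By Cauchy–Schwarz, the sum over $y$ in $H_r(\pi)$ is at most

$$\Big\{\sum_{y\in\mathcal Y}m_\pi(y,\mathcal F_{g,r})\Big\}^{1/2}+\Big\{\sum_{y\notin\mathcal Y}m_\pi(y,\mathcal N_{g,r})\Big\}^{1/2}\le e^{-t}.\qquad∎$$

The posterior error at a fixed nuisance value is measured by

$$R_r(\pi,\lambda)=\int\int_{\mathcal N_{g,r}}E_{f,\lambda}\,\Pi_\pi(\mathcal F_{g,r}\mid Y)\,d\Pi_f(f)\,d\Pi_f(g).$$

**Lemma A.8 (From affinity to posterior error).** *Let $r$ be a positive multiple of $1/n$. Then*

$$\int R_r(\pi,\lambda)\,d\pi(\lambda)\le H_r(\pi),\qquad \sup_{\lambda\in\Lambda}R_r(\pi^\star,\lambda)\le2B_fn^2H_r(\pi^\star).$$

*Proof.* Abbreviate $a_\pi=m_\pi(y,\mathcal N_{g,r})$ and $b_\pi=m_\pi(y,\mathcal F_{g,r})$, and write $a_\lambda,b_\lambda$ for the point mass at $\lambda$. Let $m_\pi\ge\max(a_\pi,b_\pi)$ be the marginal probability of $y$. Then

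$$R_r(\pi,\lambda)=\int\sum_y\frac{a_\lambda b_\pi}{m_\pi}\,d\Pi_f(g).$$

The first claim follows from $a_\pi b_\pi/m_\pi\le\sqrt{a_\pi b_\pi}$.

For the second, discard those $g$ for which $\mathcal N_{g,r}$ or $\mathcal F_{g,r}$ is $\Pi_f$-null, since they contribute to neither side. This settles the case $r\notin\mathcal R$. For $r\in\mathcal R$, define

$$G_r(\lambda)=\frac12\int\sum_y\sqrt{a_{\pi^\star}b_{\pi^\star}}\Big(\frac{a_\lambda}{a_{\pi^\star}}+\frac{b_\lambda}{b_{\pi^\star}}\Big)\,d\Pi_f(g).$$

For fixed $n$, the likelihood is bounded above and below, so both ratios are bounded. Differentiation under the integral shows that $G_r$ is the gradient of $H_r$ at $\pi^\star$. Moreover, $\int G_r\,d\pi^\star=H_r(\pi^\star)$ and $G_r(\lambda)\ge R_r(\pi^\star,\lambda)/2$.

Moving $\mu^\star$ toward the point mass at $\lambda$ cannot increase the objective in (3.1). Since $\mu^\star\le n\pi^\star$, this gives

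$$\sum_{r\in\mathcal R}\frac{G_r(\lambda)}{H_r(\pi^\star)}\le\sum_{r\in\mathcal R}\frac{\int G_r\,d\mu^\star}{H_r(\pi^\star)}\le n|\mathcal R| .$$

Finally, $|\mathcal R|\le B_fn$, because $H_r=0$ for $r\ge B_f$. ∎

*Proof of Theorem 4.1.* Let $t\ge t_n$, and let $r$ be the smallest multiple of $1/n$ with $r\ge r_t$. Then $2\sqrt{t_n/n}\le r\le2r_t$. For $\pi'\in\{\pi,\pi^\star\}$, put

$$h(Y)=\Pi_{\pi'}(\|f-f_0\|_J>4r\mid Y),\qquad \mathcal B=\{f:\|f-f_0\|_J^2\le t_n/n\}.$$

If $f,g\in\mathcal B$, then $f\in\mathcal N_{g,r}$ and $h(Y)\le\Pi_{\pi'}(\mathcal F_{g,r}\mid Y)$.

For $f\in\mathcal B$ and $\lambda\in\Lambda$, the logit arrays of $(f,\lambda)$ and $(f_0,\lambda_0)$ are at squared distance at most $C\{t_n+n\,d(\lambda,\lambda_0)^2\}$. Since $0\le h\le1$, Cauchy–Schwarz and (F1) give

$$(E_{f_0,\lambda_0}h)^2\le\exp\big[C\{t_n+n\,d(\lambda,\lambda_0)^2\}\big]\,E_{f,\lambda}h .$$

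Integrate over $f,g\in\mathcal B$ and apply Lemma A.6(i). For every $\lambda\in\Lambda$, we obtain

$$(E_{f_0,\lambda_0}h)^2\le\exp\big[C_3\{t_n+n\,d(\lambda,\lambda_0)^2\}\big]\,R_r(\pi',\lambda),\tag{A.10}$$

where $C_3$ does not depend on $t$.

For (a) and (b), take $t=(C_3+3)t_n$ and $\lambda=\lambda_0$. The definition of $t_n$ gives

$$t+\min(J,t\ell_n)\le C\min\{n(\ell_n/n)^{2\nu/(2\nu+D)}\ell_n,\ J\ell_n\}\le Cn(\varepsilon^{\rm or}_{I,J})^2(\log n)^{2\kappa}.$$

Hence $4r\le M\varepsilon_{I,J}$. By (A.10), we have $E_{f_0,\lambda_0}h\le e^{-t_n}$ whenever

$$R_r(\pi',\lambda_0)\le e^{t_n-t}.\tag{A.11}$$

For $\pi'=\pi^\star$, Lemmas A.7 and A.8 give (A.11) at every $\lambda_0$, since $2B_fn^2\le e^{t_n}$. This proves (a).

For $\pi'=\pi$, let $\Lambda_\pi$ be the set on which (A.11) holds. It does not depend on $f_0$. The same lemmas and Markov's inequality give $\pi(\Lambda_\pi^c)\le e^{-t_n}$. This proves (b).

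For (c), combine (A5) with $\int R_r(\pi,\lambda)\,d\pi(\lambda)\le e^{-t}$. Some $\lambda$ satisfies both

$$n\,d(\lambda,\lambda_0)^2\le n/N\le I+J\qquad\text{and}\qquad R_r(\pi,\lambda)\le\exp\{C_\pi(I+J)\log N-t\}.$$

Take $t=C\{t_n+(I+J)\log N\}$ with $C$ large. Then (A.10) gives $E_{f_0,\lambda_0}h\le e^{-t_n}$. The radius satisfies $r^2\le C(t+J+\chi)/n\le C'(t_n/n+\log N/N)$, as required. ∎

### Minimax bounds

*Proof of Theorem 4.4.* *Upper bound.* The Hölder ball has a sup-norm $\delta$-net of log-cardinality at most $C\delta^{-D/\nu}$. Apply Lemma A.5 to this net with $\delta=n^{-\nu/(2\nu+D)}$, and integrate over $t$. The projection has mean squared error at most $C(\delta^2+e^{-2c_0N})$. The estimator $\hat\beta$ itself has mean squared error at most $C(I^{-1}+e^{-2c_0N})$. Use whichever bound is smaller.

*Oracle lower bound.* Fix $\lambda_0$. Let $k=\lfloor c\min(n^{1/(2\nu+D)},J^{1/D})\rfloor$, and divide $[0,1]^D$ into $k^D$ equal cubes. For small $c$, (A1) implies that each cube contains of order $J/k^D$ sites, as does the concentric cube of half the side.

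In each cube, place a rescaled copy of a fixed smooth bump that attains its maximum $h=c'\sqrt{k^D/n}$ throughout the smaller cube. Since $h\le c'k^{-\nu}$, every signed sum of the bumps lies in $\mathcal C^\nu(B)$ when $c'$ is small. By (F1), changing one sign gives a divergence of at most $Cc'^2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that any estimator gets a constant fraction of the signs wrong on average. The mean squared error is thus at least a constant times $h^2\asymp(\varepsilon^{\rm or}_{I,J})^2$.

*Exponential lower bound.* We match moments, as in Lepski et al. (1999). Let $a_0=(\underline a+\overline a)/2$, let $s\in\{J+1,J+2\}$ be odd, and let $\zeta>0$ be a small constant. For $u\in\{0,1\}$, the law $Q_u$ puts mass $1/2$ at $-a_0$. It also puts mass $2^{-s}\binom sk$ at $\operatorname{logit}\{\sigma(a_0)+k\zeta/s\}$, for each $0\le k\le s$ with $k\equiv u\pmod2$.

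Draw $x_1,\dots,x_I$ independently from $Q_u$, and set $\eta_{ij}=x_i$. The probability of a row of responses is a polynomial of degree $J<s$ in $\sigma(x_i)$. An $s$th difference annihilates such polynomials, so $Y$ has the same law for $u=0$ and $u=1$.

For odd $s$, the $s$th derivative of the logit is $(s-1)!\{p^{-s}+(1-p)^{-s}\}\ge(s-1)!$. The means $\mu_0,\mu_1$ of the two laws therefore differ by

$$\Delta\ge2^{-s}(\zeta/s)^s(s-1)!\ge e^{-CJ}.$$

The array has the form (2.1), with $f\equiv-\bar x$, every $\alpha_j$ equal to the empirical standard deviation of $x$, and $\theta$ the standardized vector $x$. For small $\zeta$ and large $I$, these parameters satisfy (A2) and (A3) with probability at least $0.95$. Indeed, $\bar x$ is then near $0$, each $\alpha_j$ is near $a_0$, and each $|\theta_i|$ is near $1$.

If $I\ge C\Delta^{-2}$, Chebyshev's inequality also gives $|\bar x-\mu_u|\le\Delta/4$ with probability at least $0.95$. For any estimator, one of the two events $\{\|\hat f+\mu_u\|_J\ge\Delta/2\}$ has probability at least $1/2$. For that $u$, with probability at least $0.4$, the parameters satisfy (A2) and (A3) and the error is at least $\Delta/4$.

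If instead $I<C\Delta^{-2}$, then $\varepsilon^{\rm or}_{I,J}\ge n^{-1/2}\ge c\Delta/\sqrt J$, and the oracle lower bound suffices. ∎

### The working prior at an exceptional value

*Proof of Proposition 4.5.* Put

$$v=\tfrac12\{\sigma'(-2)+\sigma'(-4)\},\qquad w=\tfrac12\{\sigma'(-2)-\sigma'(-4)\},\qquad \delta=0.1/\sqrt{vI}.$$

Numerically, $0.711<w/v<0.713$. Let $\theta_i^0=1$ for half of the respondents and $\theta_i^0=-1$ for the rest, and let $\alpha_j^0=1+\delta$ for all $j$. Write $P_0$ and $\eta^0$ for the true law and logits.

*The denominator.* Let $\eta^1$ be the array with $\theta=\theta^0$, $\alpha\equiv1$, and surface $f_1\equiv3-\delta w/v$. Then $\eta^1_{ij}-\eta^0_{ij}=\delta(w/v-\theta_i^0)$. A Taylor expansion gives, for large $I$,

$$K(\eta^0,\eta^1)=\tfrac12n\delta^2(v-w^2/v)\{1+o(1)\}\le0.00248J .$$

Consider the parameters for which $\|\theta-\theta^0\|_I$, $\|\alpha-1\|_J$ and $\|f-f_1\|_J$ are all at most $1/I$. This set has prior mass $e^{-o(J)}$, for three reasons:

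- The condition on $\theta$ defines a spherical cap inside the box, of mass at least $e^{-CI\log I}$.
- The condition on $\alpha$ has mass at least $cI^{-2}$, as one sees by taking $\sigma_a\le I^{-2}$.
- Lemma A.6(i) applies to $f_1$ with $\nu=2D$, for which $t_n=o(I)$ and $t_n/n\le I^{-2}$.

On this set, $|\eta-\eta^1|=O(\sqrt I)$ and $|\eta-\eta^0|=O(\sqrt J)$, so $K(\eta^0,\eta)=K(\eta^0,\eta^1)+o(J)$. Restrict the integral below to this set, and apply Jensen's inequality and (F1). The term that is linear in $\xi$ is $O_{P_0}(\sqrt J)$. Hence

$$P_0\Big(\iint\frac{p_{f,\lambda}(Y)}{p_{f_0,\lambda_0}(Y)}\,d\pi\,d\Pi_f\ge e^{-0.0025J}\Big)\to1.\tag{A.12}$$

*A test event.* Let $Z_j=\sum_i\theta_i^0\{Y_{ij}-\sigma(\theta_i^0-3)\}$. Let $\mathcal E$ be the event that at least $0.538J$ of the $Z_j$ are positive and $\|Y-\sigma(\eta^0)\|_{\rm op}\le C\sqrt J$.

Under $P_0$, the $Z_j$ are independent, with mean $0.1\sqrt{vI}+O(1)$ and variance $vI\{1+o(1)\}$. Thus $P_0(Z_j>0)\to\Phi(0.1)>0.539$, and $P_0(\mathcal E)\to1$.

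*The numerator.* Fix $\theta$, $\sigma_a$, and a surface $f$ with $\|f-3\|_J\le I^{-1/2}/250$. We bound the probability of $\mathcal E$ after integrating out $\alpha$.

Suppose first that $\|\theta-\theta^0\|_I>I^{-1/3}$. The constraints in (A3) give

$$\|\alpha_j\theta-\alpha_j^0\theta^0\|_I^2=(\alpha_j-\alpha_j^0)^2+\alpha_j\alpha_j^0\|\theta-\theta^0\|_I^2 .$$

Since both ability vectors are centered, $|\eta-\eta^0|^2\ge JI^{1/3}/4$. Lemma A.1(i), applied to both $\eta$ and $\eta^0$, shows that

$$|\eta-\eta^0|\le C\{\|Y-\sigma(\eta)\|_{\rm op}+\|Y-\sigma(\eta^0)\|_{\rm op}\}.$$

By (F3), $\mathcal E$ then has probability at most $e^{-cJI^{1/3}}$.

Suppose next that $\|\theta-\theta^0\|_I\le I^{-1/3}$. The columns remain independent after $\alpha$ is integrated out. By (F1) and Pinsker's inequality, replacing $f(s_j)$ by $3$ changes $P(Z_j>0)$ by at most $\sqrt I|f(s_j)-3|/4$. The average of these changes over $j$ is at most $0.001$.

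Make this replacement, and condition on $a=\log\alpha_j$. The constraints give

$$\sum_i(\theta_i-\theta_i^0)=0,\qquad \sum_i\theta_i^0(\theta_i-\theta_i^0)=-|\theta-\theta^0|^2/2 .$$

So the sum of $\theta_i-\theta_i^0$ over either half of the respondents is $O(I^{1/3})$. By Taylor expansion, $Z_j$ has mean $I\psi(a)+O(I^{1/3})$, where

$$\psi(a)=\tfrac12\{\sigma(e^a-3)-\sigma(-e^a-3)-\sigma(-2)+\sigma(-4)\}.$$

Here $\psi(0)=0$, $\psi'(0)=v$, and $\psi'$ is bounded below by a positive constant on $|a|\le\log2$. The variance of $Z_j$ is of order $I$, and equals $I\{v+O(|a|+I^{-1/3})\}$.

The Berry–Esseen theorem now gives $P(Z_j>0\mid a)=\Phi(a\sqrt{vI})+o(1)$, uniformly. For $|a|\le I^{-1/3}$ this follows from the expansions above. For larger $|a|$, both sides are within $o(1)$ of $\mathbf 1\{a>0\}$.

The law of $a$ is symmetric, so $P(Z_j>0)=1/2+o(1)$. For the original $f$, the expected fraction of positive $Z_j$ is therefore at most $0.502$. Hoeffding's inequality bounds the probability of $\mathcal E$ by $e^{-2(0.036)^2J}\le e^{-0.00259J}$.

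*Conclusion.* Combining the two cases with (A.12) and Fubini's theorem,

$$E_{f_0,\lambda_0}\,\Pi_\pi\big(\|f-f_0\|_J\le I^{-1/2}/250\mid Y\big)\le o(1)+e^{0.0025J}e^{-0.00259J}\to0 .$$

Since $N=I$, this is the claim. ∎
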